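# The invariant distribution of the truncated Ferguson & Klass Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional Gibbs samplers for mixtures of normalized completely random measures often keep only the $M$ largest new jumps at each sweep, with $M$ chosen by matching moments under the prior. We ask which distribution such a chain converges to, and answer for large samples in the benchmark case of a constant likelihood. For the Dirichlet process the sampler targets another Dirichlet process, whose total mass parameter is the first moment of the truncated series. For a normalized generalized gamma or Pitman–Yor process with any index $\gamma>0$, and any fixed $M$, it puts all but a vanishing fraction of the $n$ observations in one cluster. The same dichotomy holds for grouped data. For normalized stable and Pitman–Yor processes the transition from collapse to the correct limit occurs at $M\asymp n^{\gamma/(1-\gamma)}$, and restoring the mean of the discarded jumps gives the correct limit for every $M$.

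## 1 Introduction

Mixtures driven by normalized completely random measures (CRMs) are a standard tool for density estimation and clustering. The posterior characterization of James et al. (2009) leads to a simple Gibbs sampler for them (Barrios et al., 2013). Given the current clusters, one draws a jump for each cluster and an independent CRM, and then reallocates the observations. The CRM is generated in decreasing order by the method of Ferguson and Klass (1972), which is stopped after $M$ jumps. Arbel and Prünster (2017) select $M$ by comparing the moments of the truncated and untruncated prior, and use that value throughout the run. The package BNPdensity has adopted this rule (Arbel et al., 2021).

The existing theory concerns truncated *priors*. Following Ishwaran and James (2001), it bounds the distance between the marginal laws of the data under a finite and an infinite model; see Campbell et al. (2019), Lee et al. (2023) and Nguyen et al. (2020). These results do not describe the sampler above. It draws its jumps from the untruncated posterior and discards some of them again at every sweep, so its errors can accumulate. To our knowledge its invariant distribution has not been studied.

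We study it first under a constant likelihood, where a correct sampler must return the prior, a test in the spirit of Geweke (2004). For the Dirichlet process, moment matching turns out to control exactly the right quantity. For power-law priors the outcome is very different. A prior truncated at a large fixed level has weights close to the correct ones, yet the sampler truncated at the same level collapses to one dominant cluster.

The chain resembles a Wright–Fisher model. Our positive results use the familiar method of expanding one step at stationarity, as in Costantini et al. (2017) and Gan and Ross (2021), and the limiting operator is that of Petrov (2009). The collapse requires another argument, based on a scale-invariant Lyapunov function. Its form is suggested by the description of cluster sizes as squared Bessel processes of dimension $-2\gamma$ in Forman et al. (2021).

Section 2 defines the sampler. Section 3 states the results, gives a correction and lists what remains open. All proofs are in the Appendix.

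## 2 The truncated Gibbs sampler

### 2.1 Posterior representation

For $\gamma\in[0,1)$ let
$$\rho(\mathrm dv)=\frac{e^{-v}v^{-1-\gamma}}{\Gamma(1-\gamma)}\,\mathrm dv,\qquad N(v)=\rho([v,\infty)),$$
so that $\int v\rho(\mathrm dv)=1$. The base measure $P^*$ is nonatomic. A clustering of $n$ observations is summarized by its ranked sizes $\mathbf n=(n_1,\dots,n_k)$, with $n_1$ the largest.

For the priors below, the posterior weights given $\mathbf n$ are proportional to $G_1,\dots,G_k,J_1,J_2,\dots$. The $G_j$ are independent gamma$(n_j-\gamma,1)$ variables attached to the clusters. Independently of them, and given a variable $A$, the new jumps $J_1>J_2>\cdots$ form a Poisson process with intensity $A\rho$ and have i.i.d. locations from $P^*$.

**Example 1.** The *normalized generalized gamma* (NGG) process has Lévy intensity $a\rho(\mathrm dv)P^*(\mathrm dx)$. For $\gamma>0$ one has $A=a(1+U)^\gamma$, where $U$ has density proportional to
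$$u^{n-1}(1+u)^{k\gamma-n}\exp\{-a(1+u)^\gamma/\gamma\}.$$
This is the representation of James et al. (2009), with all jumps multiplied by $1+U$. For $\gamma=0$ one obtains the *Dirichlet process*, and $A=a$.

**Example 2.** For the *Pitman–Yor process* with $\gamma\in(0,1)$ and $\vartheta>-\gamma$, the variable $A/\gamma$ is gamma$(k+\vartheta/\gamma,1)$; see Pitman (1996, Corollary 20) and Pitman and Yor (1997, Proposition 21). The case $\vartheta=0$ is the *normalized stable process*.

We write $\mathrm{PD}(\gamma,\vartheta)$ for the Poisson–Dirichlet law of the ranked Pitman–Yor weights, and $\mathrm{PD}(0,a)$ for that of the Dirichlet weights.

### 2.2 The algorithm

With a constant likelihood, one sweep $\mathbf n\to\mathbf n'$ is as follows.

> **Algorithm 1.** Truncated Ferguson & Klass Gibbs sampler
> 1. Sample $A$ and $G_1,\dots,G_k$ given $\mathbf n$.
> 2. Sample the $M$ largest jumps $J_1,\dots,J_M$ given $A$.
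> 3. Allocate the observations independently to the $k+M$ atoms, with probabilities proportional to their weights.
> 4. Let $\mathbf n'$ be the ranked nonzero counts.

Every state leads to the one-cluster state with positive probability, so there is a unique invariant distribution. We use $\mathbb P$ and $\mathbb E$ for the stationary chain, and $\mathbb P_{\mathbf n}$ and $\mathbb E_{\mathbf n}$ for one sweep from $\mathbf n$. All limits are taken under $\mathbb P$ as $n\to\infty$. The level $M\ge1$ may depend on $n$.

### 2.3 Mass balance

Let $R=\sum_{i\le M}J_i$ and $\Sigma=\sum_jG_j+R$. The mean discarded mass is
$$t(A)=\mathbb E\Big[\sum_{i>M}J_i\,\Big|\,A\Big],\qquad \tau=\mathbb E_{\mathbf n}t(A).$$
The key quantity is the mean excess of the total weight over the sample size,
$$D=\mathbb E_{\mathbf n}\Sigma-n=\mathbb E_{\mathbf n}R-\gamma k=\Theta-\tau,\qquad \Theta=\mathbb E_{\mathbf n}A-\gamma k. \tag{1}$$
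Here $\Theta=a$ for the Dirichlet process and $\Theta=\vartheta$ in Example 2.

On average each cluster loses weight $\gamma$ per sweep. The exact sampler returns the total loss $\gamma k$, which is of order $n^\gamma$, through the new jumps. The large clusters respond to the difference $D$, which is of order one. The discarded mass must therefore be small compared with the weight of a *single observation*.

## 3 Limits of the invariant distribution

### 3.1 Dirichlet process

For $\gamma=0$ let $a_M=a-t(a)$. This is the first moment of the total mass of the truncated prior CRM.

**Proposition 1.** *For the Dirichlet process and fixed $M$, $\mathbf n/n$ converges in distribution to $\mathrm{PD}(0,a_M)$.*

The index $\ell_M$ of Arbel and Prünster (2017) is a root mean square of $K$ discrepancies between moments. In the absence of Monte Carlo error the first of these is $a-a_M$. Hence the sampler targets a Dirichlet process whose parameter is in error by at most $\sqrt K\,\ell_M$.

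### 3.2 Normalized generalized gamma process

**Proposition 2.** *Consider the NGG process with $\gamma\in(0,1)$.*

*(a) If $M=o(n^{\gamma/(1-\gamma^2)})$, then $n_1/n\to1$ in probability.*

*(b) If $M$ is fixed, then $\displaystyle \mathbb Ek\sim\frac{M\log n}{1+\gamma}$.*

Under the intended target $k$ has order $n^\gamma$ (Lijoi et al., 2007). The sampler loses this power law, and the number of clusters it reports is proportional to the truncation level. No fixed tolerance for the prior index $\ell_M$ prevents this.

### 3.3 Normalized stable and Pitman–Yor processes

For these priors the required order of $M$ can be determined exactly.

**Proposition 3.** *Consider Example 2.*

*(a) If $M/n^{\gamma/(1-\gamma)}\to0$, then $n_1/n\to1$ in probability.*

*(b) If $M/n^{\gamma/(1-\gamma)}\to\infty$, then $\mathbf n/n$ converges in distribution to $\mathrm{PD}(\gamma,\vartheta)$.*

For the stable process with $\gamma=0.4$, used in the default run shown by Arbel et al. (2021), the threshold is $n^{2/3}$. For $\gamma>1/2$, even $n$ new jumps per sweep do not prevent the collapse.

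### 3.4 Grouped data

The dichotomy is not confined to a constant likelihood. Divide the parameter space into finitely many cells of positive $P^*$-probability, and suppose each observation reveals the cell containing its latent value. Step 3 then allocates each observation among the atoms in its own cell.

**Proposition 4.** *Fix $M$ and a cell $\mathbb X_0$ containing $n_0$ observations, with $\liminf n_0/n>0$. Consider the ranked cluster sizes in $\mathbb X_0$, divided by $n_0$. For the Dirichlet process they converge in distribution to $\mathrm{PD}(0,a_MP^*(\mathbb X_0))$. In Examples 1 and 2 with $\gamma>0$, the largest tends to one in probability.*

The exact posterior does not behave in this way. For data drawn from the model it averages to the prior, under which no atom exhausts a cell.

### 3.5 Restoring the first moment

Identity (1) suggests a correction. In the *compensated sampler* we add the diffuse measure $t(A)P^*$ to the $k+M$ atoms, and each observation allocated to it forms a new singleton. Replacing small jumps by their mean is a classical simulation device (see Asmussen and Rosiński, 2001). The sampler of Canale et al. (2019) also retains the full mass of the unoccupied part.

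**Proposition 5.** *For the compensated sampler with a constant likelihood and any sequence $M\ge0$, $\mathbf n/n$ converges in distribution to $\mathrm{PD}(0,a)$ for the Dirichlet process, and to $\mathrm{PD}(\gamma,\vartheta)$ in Example 2.*

This statement concerns the cluster proportions. It does not assert that small clusters have the correct law.

Several questions remain open. We do not determine the threshold for the NGG process, or the limit when $M\asymp n^{\gamma/(1-\gamma)}$. The proofs do not cover overlapping kernels such as the Gaussian. They also assume that $U$ is drawn exactly, whereas BNPdensity updates it by a Metropolis–Hastings step.

## Appendix A Preliminary estimates

Throughout, $n$ is large and $p\ge2$ is arbitrary. Positive constants $c,C$ do not depend on $n$ or $\mathbf n$, nor on $M$ unless it is fixed. We write $\|\cdot\|_p$ for the norm under $\mathbb E_{\mathbf n}$, and put
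$$\|X\|_p^\circ=\|X-\mathbb E_{\mathbf n}X\|_p,\qquad B=1+\gamma k+\mathbb E_{\mathbf n}A,\qquad L=n^{\gamma/(1+\gamma)}.$$
Note that $|D|\le B$. We repeatedly use the inequality of Rio (2009, Proposition 2.1): on any probability space, if $Y$ has conditional mean zero given $X$, then
$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2. \tag{2}$$

**Lemma 1.**

*(a) For the NGG process with $\gamma>0$, $0\le\Theta\le CL$ and $\mathbb P_{\mathbf n}(A\ge cL)\ge1-e^{-L}$. Thus $B\le Cn$ and $D\le C\sqrt n$ for all our priors.*

*(b) If $0\le f(v)\le v$, then $\|\sum_{i\le M}f(J_i)\|_p^\circ+\|t(A)\|_p^\circ\le C\sqrt n$. For Dirichlet and Pitman–Yor processes the bound is $C\sqrt B$.*

*(c) $\|\Sigma\|_p^\circ\le C\sqrt n$ and $\|\Sigma/n\|_p+\|n/\Sigma\|_p\le C$.*

*(d) For $\gamma>0$, the ratio $t(A)/A$ is nondecreasing in $A$ and at least $c\min(1,A/M)^{1/\gamma-1}$. For large $M$ it is at most $C(A/M)^{1/\gamma-1}$.*

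*Proof.* (a) The variable $X=A/\gamma$ has density proportional to $x^{k-1}e^{-x}h(x)$, where
$$h(x)=\{1-(a/(\gamma x))^{1/\gamma}\}_+^{n-1}.$$
Integration by parts gives $\Theta=\gamma\,\mathbb E_{\mathbf n}[Xh'(X)/h(X)]$. The integrand is positive and decreasing, while $X$ increases stochastically with $k$. It therefore suffices to treat $k=1$.

Since $h(L)\ge e^{-CL}$, the normalizing constant is at least $e^{-C'L}$. Hence $\mathbb P_{\mathbf n}(X>x)\le e^{C'L-x}$, which bounds $\Theta$. Also $\mathbb P_{\mathbf n}(X\le cL)\le e^{C'L}h(cL)\le e^{-L}$ for small $c$.

(b) For Dirichlet and Pitman–Yor processes, $\|A\|_p^\circ\le C\sqrt B$. In the NGG case $X$ dominates a gamma$(k,1)$ variable stochastically, so a monotone coupling and (a) give $\mathbb E_{\mathbf n}|X-k|\le C\sqrt n$. Its density is log-concave, and centred norms of all orders are comparable for such densities. Thus $\|A\|_p^\circ\le C\sqrt n$.

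Adding a point $v$ to the Poisson process changes $\sum_{i\le M}f(J_i)$ by at most $v$. Its conditional mean is therefore Lipschitz in $A$, and so is $t(A)$. Given $A$, write the process as a superposition of $\lceil A\rceil$ independent processes of intensity at most $\rho$. Revealing them in turn gives martingale differences with bounded $p$-norms. By (2) the conditional centred norm is at most $C\sqrt{1+A}$, and (b) follows.

(c) Use (b) and the fact that $\sum_jG_j$ is gamma with shape between $(1-\gamma)n$ and $n$.

(d) The Mecke formula gives
$$t(A)/A=\int \Pr\{\mathrm{Poisson}(AN(v))\ge M\}\,v\rho(\mathrm dv). \tag{3}$$
For the lower bound, the probability is at least $1/2$ when $AN(v)\ge M$, and $N(v)\ge cv^{-\gamma}$ on $(0,1]$. For the upper bound, fix an integer $m>1/\gamma$. If $M\ge m$, the $m$-th factorial moment bounds the probability by $\min\{1,C(Av^{-\gamma}/M)^m\}$. Integrating proves both bounds. ∎

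## Appendix B Poisson–Dirichlet limits

Write $x_{(b)}$ and $x_{[b]}$ for ascending and descending factorials. For $\mathbf b=(b_1,\dots,b_l)$ with sum $m$, let
$$\phi_{\mathbf b}(\mathbf n)=\frac1{n_{[m]}}\sum_{j_1,\dots,j_l\text{ distinct}}\ \prod_i(n_{j_i})_{[b_i]}.$$
This is the probability that $m$ observations drawn without replacement form a given partition with block sizes $\mathbf b$.

**Lemma 2.** *If all $b_i\ge2$, then*
$$n\{\mathbb E_{\mathbf n}\phi_{\mathbf b}(\mathbf n')-\phi_{\mathbf b}\}=\sum_ib_i(b_i-1-\gamma)\phi_{\mathbf b-e_i}-m(m-1+D)\phi_{\mathbf b}+O\Big(\frac1{\sqrt n}+\frac{B+D^2+\operatorname{Var}_{\mathbf n}R}n\Big).$$
*If moreover $\operatorname{Var}_{\mathbf n}R\le CB$, $\mathbb EB=o(n)$ and $\mathbb E|D-\vartheta|\to0$ for some $\vartheta>-\gamma$, then $\mathbf n/n$ converges in distribution to $\mathrm{PD}(\gamma,\vartheta)$. Both statements hold for the compensated sampler, with $t(A)$ included in $R$.*

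*Proof.* Given the atom weights $w$, the mean of $\phi_{\mathbf b}(\mathbf n')$ is $\Sigma^{-m}\sum\prod_iw_{j_i}^{b_i}$, summed over distinct atoms. Terms involving a new atom total at most $l\sum_iJ_i^2/\Sigma^2$, whose mean is $O(B/n^2)$. By size-biasing the gamma variables, the other terms have mean
$$\mathbb E_{\mathbf n}(\Sigma+\Gamma_m)^{-m}\ \sum\prod_i(n_{j_i}-\gamma)_{(b_i)},$$
where $\Gamma_m$ is an independent gamma$(m,1)$ variable.

We have $(z-\gamma)_{(b)}=z_{[b]}+b(b-1-\gamma)z_{[b-1]}+O(z^{b-2})$, and for $b=2$ the remainder equals $-\gamma(1-\gamma)$. The sum is therefore
$$n_{[m]}\phi_{\mathbf b}+n_{[m-1]}\sum_ib_i(b_i-1-\gamma)\phi_{\mathbf b-e_i}+O(Bn^{m-2}).$$
The variable $\Sigma+\Gamma_m$ has mean $n+D+m$ and variance $n-\gamma k+m+\operatorname{Var}_{\mathbf n}R$. A second-order expansion about its mean, with Lemma 1(c), gives
$$n_{[m]}\mathbb E_{\mathbf n}(\Sigma+\Gamma_m)^{-m}=1-\frac{m(m-1+D)}n+O\Big(n^{-3/2}+\frac{B+D^2+\operatorname{Var}_{\mathbf n}R}{n^2}\Big).$$
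Multiplying proves the expansion.

Under the further assumptions $\mathbb ED^2=o(n)$, because $|D|\le Cn$. By stationarity, every joint subsequential limit $\pi(\mathbf b)$ of the $\mathbb E\phi_{\mathbf b}$ satisfies
$$m(m-1+\vartheta)\pi(\mathbf b)=\sum_ib_i(b_i-1-\gamma)\pi(\mathbf b-e_i)$$
when all $b_i\ge2$. It also satisfies $\pi(1)=1$ and the addition rule $\pi(\mathbf b,1)=\pi(\mathbf b)-\sum_i\pi(\mathbf b+e_i)$.

These relations determine $\pi$, by induction on $m$ and then on $l$. The Pitman–Yor partition probabilities satisfy them, since for these $\pi(\mathbf b)/\pi(\mathbf b-e_i)=(b_i-1-\gamma)/(m-1+\vartheta)$. Finally, convergence of all sampling probabilities is equivalent to convergence of the ranked frequencies (Pitman, 2006, Theorem 2.3). ∎

**Lemma 3.** *In Example 2, uniformly in $M$, one has $\mathbb Ek^p\le Cn^{\gamma p}$ for Algorithm 1 and $\mathbb Ek\le Cn^{\gamma(2-\gamma)}$ for the compensated sampler.*

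*Proof.* For $\lambda\in(0,1]$ put $\lambda'=\lambda/(1+\lambda)$ and
$$\Phi_\lambda(\mathbf n)=\sum_j\{1-(1-\lambda)^{n_j}\},$$
so that $\lambda k\le\Phi_\lambda\le\lambda n$. Let $F(x)=\sum_w(1-e^{-xw})$, summed over the retained weights. Since $0\le e^{-ny}-(1-y)^n\le y$ on $[0,1]$, the mean of $\Phi_\lambda(\mathbf n')$ given the weights is $F(\lambda n/\Sigma)+O(\lambda)$.

*Mean.* By concavity, $F(\lambda n/\Sigma)\le F(\lambda)+\lambda F'(\lambda)(n/\Sigma-1)$. Put $\omega=\mathbb E_{\mathbf n}F'(\lambda)/\mathbb E_{\mathbf n}\Sigma\in[0,1]$. By Lemma 1, $F'(\lambda)-\omega\Sigma$ is centred with variance $O(n)$, and $n/\Sigma$ has variance $O(1/n)$. Hence
$$\mathbb E_{\mathbf n}\Phi_\lambda(\mathbf n')\le\mathbb E_{\mathbf n}F(\lambda)-\lambda\omega D+C\lambda. \tag{4}$$
Using $\int(1-e^{-\lambda v})\rho(\mathrm dv)=\{(1+\lambda)^\gamma-1\}/\gamma$, we find
$$\mathbb E_{\mathbf n}F(\lambda)=(1+\lambda)^\gamma\Phi_{\lambda'}-\mathbb E_{\mathbf n}\sum_{i>M}(1-e^{-\lambda J_i})+O(\lambda).$$

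Let $\omega_0=(1+\lambda)^{\gamma-1}=\int e^{-\lambda v}v\rho(\mathrm dv)$. The probability in (3) decreases with $v$, so Chebyshev's association inequality yields
$$\mathbb E_{\mathbf n}\sum_{i>M}J_ie^{-\lambda J_i}\ge\omega_0\tau,\qquad \mathbb E_{\mathbf n}\sum_{i\le M}J_ie^{-\lambda J_i}\le\omega_0\mathbb E_{\mathbf n}R.$$
Also $\mathbb E_{\mathbf n}[G_je^{-\lambda G_j}]\le\omega_0\mathbb E_{\mathbf n}G_j$, and thus $\omega\le\omega_0$. Since $-D=\tau-\vartheta$ and $1-e^{-x}\ge xe^{-x}$, (4) becomes
$$\mathbb E_{\mathbf n}\Phi_\lambda(\mathbf n')\le(1+\lambda)^\gamma\Phi_{\lambda'}+C\lambda. \tag{5}$$

*Fluctuations.* We claim that
$$\|\Phi_\lambda(\mathbf n')\|_p^\circ\le C\sqrt{\lambda\Phi_\lambda}. \tag{6}$$
Let $\bar\lambda=\lambda n/(n+D)\asymp\lambda$. The function $e^{-\bar\lambda v}$ is $\bar\lambda$-Lipschitz in $v$ and $\sqrt{\bar\lambda}$-Lipschitz in $\sqrt v$. As $\|G_j\|_p^\circ\le C\sqrt{n_j}$ and $\|\sqrt{G_j}\|_p^\circ\le C$, we get
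$$\big(\|e^{-\bar\lambda G_j}\|_p^\circ\big)^2\le C\lambda\min(1,\lambda n_j).$$
With (2) and Lemma 1(b), this gives $\|F(\bar\lambda)\|_p^\circ\le C\sqrt{\lambda\Phi_\lambda}$ and $\|F(\bar\lambda)\|_p\le C\Phi_\lambda$. By concavity,
$$|F(\lambda n/\Sigma)-F(\bar\lambda)|\le F(\bar\lambda)\,|(n+D)/\Sigma-1|,$$
which has $p$-norm at most $C\Phi_\lambda/\sqrt n\le C\sqrt{\lambda\Phi_\lambda}$.

Given the weights, $f=\Phi_\lambda(\mathbf n')/\lambda$ is a self-bounding function of the independent allocations: deleting one lowers $f$ by an amount in $[0,1]$, and these amounts sum to at most $f$. Such a function with mean $\mu$ satisfies $\Pr(|f-\mu|\ge x)\le2\exp\{-x^2/(2\mu+x)\}$ (Boucheron et al., 2000). Its centred $p$-norm is thus at most $C(1+\sqrt\mu)$, which completes (6).

*Iteration.* Let $z_l=l^\gamma(\mathbb E\Phi_{1/l}^p)^{1/p}$. Stationarity, (2), (5) and (6) give
$$z_l^2\le(z_{l+1}+Cl^{\gamma-1})^2+Cl^{\gamma-1}z_l,$$
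and hence $z_l\le z_{l+1}+Cl^{\gamma-1}$. Since $z_n\le n^\gamma$ and $\Phi_1=k$, the first claim follows.

For the compensated sampler, add $xt(A)$ to $F(x)$. Then (4) holds with $D=\vartheta$, and
$$\mathbb E_{\mathbf n}F(\lambda)\le(1+\lambda)^\gamma\Phi_{\lambda'}+k\{1+\gamma\lambda-(1+\lambda)^\gamma\}+C\lambda.$$
The braces are at most $\gamma(1-\gamma)\lambda^2/2$, and $k\le2\Phi_{\lambda'}/\lambda$. Therefore
$$\mathbb E\Phi_{1/l}\le\{1+\gamma(2-\gamma)/l\}\,\mathbb E\Phi_{1/(l+1)}+C/l.$$
Iterating from $\Phi_{1/n}\le1$ proves the second claim. ∎

**Proof of Propositions 1, 3(b) and 5.** We apply Lemma 2, whose variance condition holds by Lemma 1(b).

For the Dirichlet process $B=1+a$, and $D$ equals $a_M$ without compensation and $a$ with it. In Example 2, Lemma 3 gives $\mathbb EB=o(n)$. With compensation $D=\vartheta$. Without it, Lemmas 1(d) and 3 give
$$\mathbb E|D-\vartheta|=\mathbb E\tau\le CM^{1-1/\gamma}\,\mathbb EA^{1/\gamma}\le CnM^{1-1/\gamma},$$
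which tends to zero under the assumption of Proposition 3(b). ∎

## Appendix C Proof of the collapse

Let $\gamma>0$. Lemmas 4–6 use only the following properties of the retained new weights. They are independent of the $G_j$ given the current state, and
$$k+\mathbb E_{\mathbf n}\sum_i(J_i+J_i^2)\le CB,\qquad\|R\|_p^\circ\le C\sqrt n,\qquad D\le C\sqrt n. \tag{7}$$
These imply Lemma 1(c) and $|D|\le CB$. Put
$$S_b=\sum_jn_j^b,\qquad r=1+\gamma,\qquad\alpha=r/2,\qquad Z=n^2/S_2\in[1,k].$$

**Lemma 4.** *For some $\kappa=\kappa(\mathbf n)\in[1-\gamma,2]$ with $|\kappa-1|\le Z/n$,*
$$\mathbb E_{\mathbf n}Z(\mathbf n')^\alpha\le Z^\alpha(1+y)^{-\alpha}\Big(1+\frac{C\sqrt Z}n\Big),\qquad y=\frac{(1-\gamma)Z-2\kappa D-14}n. \tag{8}$$
*Consequently, with $D_\pm$ the positive and negative parts of $D$,*
$$n\{\mathbb E_{\mathbf n}Z(\mathbf n')^\alpha/Z^\alpha-1\}\le-cD_-+C(1+D_+). \tag{9}$$

*Proof.* Let $\nu_j$ be the new count of the old atom $j$, and put $Q=n+\sum_j(\nu_j)_{[2]}\le S_2(\mathbf n')$. Define $\kappa$ by
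$$\kappa S_2=\sum_j(n_j-\gamma)_{(2)}=S_2+(1-2\gamma)n-\gamma(1-\gamma)k.$$
It has the stated properties, and $n+\kappa S_2\ge S_2+(1-\gamma)n$. Size-biasing and Jensen's inequality give
$$\mu:=\mathbb E_{\mathbf n}Q\ge n+\frac{n(n-1)\kappa S_2}{(n+D+2)^2}\ge n+\Big(1-\frac{2D+7}n\Big)\kappa S_2\ge(1+y)S_2.$$

Next we show that $\|Q\|_8^\circ\le CS_2^{3/4}$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence a convex function of $\sum_j(\nu_j)_{[2]}$ has no larger expectation than it would for independent counts with the same marginals (Shao, 2000, Theorem 1). By (2), the centred 8-norm of $Q$ given the weights is at most $C\{\sum_j(1+nG_j/\Sigma)^3\}^{1/2}$. This contributes $C\sqrt{S_3}$.

The conditional mean $n+n(n-1)\Sigma^{-2}\sum_jG_j^2$ has centred norm at most $C(\sqrt{S_3}+S_2/\sqrt n)$. Both $\sqrt{S_3}$ and $S_2/\sqrt n$ are at most $S_2^{3/4}$, which gives the bound.

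With $u=Q/\mu-1$, we have
$$Q^{-\alpha}\le\mu^{-\alpha}(1-\alpha u+Cu^2)+n^{-\alpha}\mathbf 1\{u<-1/2\}.$$
Since $\mu\ge S_2/2$, the second and eighth moments of $u$ give $\mathbb E_{\mathbf n}Q^{-\alpha}\le\mu^{-\alpha}(1+CS_2^{-1/2})$. This is (8).

The positive terms of $y$ are bounded and its negative terms are $o(1)$. Thus
$$(1+y)^{-\alpha}\le1-c(Z+D_-)/n+C(1+D_+)/n.$$
Using $C\sqrt Z\le cZ+C'$ yields (9). ∎

Our Lyapunov function is
$$W=S_q/S_r^\beta\in(0,1],\qquad q=r+s,\quad\beta=q/r,$$
where $s>0$ is small. It is homogeneous of degree zero, which makes it insensitive to the rescaling caused by $D$. Regard it as a function of real variables $n_j$, and put
$$\mathcal L=\sum_j(n_j\partial_j^2-\gamma\partial_j),\qquad \Psi=S_{q-1}/S_r^\beta.$$

**Lemma 5.** *For sufficiently small $s$, $\mathcal LW\ge c(1-n_1/n)\Psi$ and $\Psi\ge Z^\alpha/n$.*

*Proof.* Take $s$ so small that $q<2$ and $2-\beta\ge\alpha$. Since $\mathcal LS_b=b(b-r)S_{b-1}$,
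$$\mathcal LW=\frac q{S_r^\beta}\Big\{sS_{q-1}-2q\frac{S_{q+\gamma}}{S_r}+(q+r)\frac{S_qS_{r+\gamma}}{S_r^2}\Big\}. \tag{10}$$
Write $2q=s+(q+r)$ and group the terms in pairs:
$$\mathcal LW=\frac q{S_r^{\beta+1}}\sum_{i<j}\Big\{s(n_i^rn_j^{q-1}+n_j^rn_i^{q-1})-\frac{q+r}{S_r}n_i^rn_j^r(n_i^\gamma-n_j^\gamma)(n_i^s-n_j^s)\Big\}.$$

Put $n_j/n_i=e^{-x}$, with $x\ge0$. As $S_r\ge n_i^r$ and $q+r\le4$, the summand is at least
$$s\,n_i^rn_j^{q-1}\big[1-e^{-(1-s)x}\{4x(1-e^{-x})-1\}\big].$$
The inequality $4x<e^x+2$ implies $4x(1-e^{-x})-1<e^x$. The left side grows only linearly, so for small $s$ the square bracket has a positive lower bound on $[0,\infty)$.

For $i<j$ we have $n_i^rn_j^{q-1}\ge n_j^rn_i^{q-1}$. Therefore
$$\mathcal LW\ge\frac c{S_r^\beta}\sum_jn_j^{q-1}\Big(1-\frac{n_j^r}{S_r}\Big)\ge\frac c{2S_r^\beta}\sum_{j\ge2}n_j^{q-1}\ge\frac c2\Big(1-\frac{n_1}n\Big)\Psi,$$
where the last step uses $q-1<1$.

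Finally, log-convexity of $b\mapsto S_b$ gives $S_r\le n^rZ^{-\gamma}$ and $S_{q-1}\ge n^{q-1}Z^{2-q}$. Hence $\Psi\ge Z^{2-\beta}/n\ge Z^\alpha/n$. ∎

**Lemma 6.** *For every $\varepsilon>0$ and large $n$,*
$$\mathbb E_{\mathbf n}W(\mathbf n')-W\ge\mathcal LW-\varepsilon W/n_1-C_\varepsilon B/S_r.$$

*Proof.* Multiply all new counts by $\Sigma/n$, which leaves $W(\mathbf n')$ unchanged. Call the results $X_j$ for old atoms and $Y_i$ for new ones.

*Moments of the counts.* Put $m_j=n_j-\gamma$ and $\xi_j=X_j-m_j$. Conditioning on the weights gives
$$\mathbb E_{\mathbf n}\xi_j=0,\qquad\mathbb E_{\mathbf n}\xi_i\xi_j=\mathbf 1\{i=j\}\,m_j(2+D/n)-m_im_j/n, \tag{11}$$
and
$$\mathbb E_{\mathbf n}\xi_j^3=2m_j+\frac{3m_j}n\mathbb E_{\mathbf n}(\Sigma-G_j)+O\big(\mathbb E_{\mathbf n}[G_j\Sigma^2]/n^2\big)=O(n_j).$$
Moreover, for any real coefficients $c_j$,
$$\Big\|\sum_jc_j\xi_j\Big\|_p\le C\Big(\sum_jc_j^2n_j\Big)^{1/2}. \tag{12}$$
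To see this, apply (2) to $\sum_jc_j(G_j-m_j)$. Given the weights, the remainder is a sum of $n$ independent centred variables. Rosenthal's inequality bounds its conditional $p$-th absolute moment by
$$C(\Sigma/n)^p\Big\{\Big(\frac n\Sigma\sum_jc_j^2G_j\Big)^{p/2}+\frac n\Sigma\sum_j|c_j|^pG_j\Big\}.$$
Now use Hölder's inequality, Lemma 1(c) and $\sum_j|c_j|^pn_j\le(\sum_jc_j^2n_j)^{p/2}$.

*Expansion of $W$.* Define $u_b=\sum_jX_j^b/S_b-1$ for $b\in\{r,q\}$, and $h=\sum_iY_i^r/S_r$. Then
$$\frac{W(\mathbf n')}W\ge\frac{1+u_q}{(1+u_r+h)^\beta}\ge1+u_q-\beta u_r-\beta u_qu_r+\frac{\beta(\beta+1)}2u_r^2-C(h+|u_r|^3+|u_q|^3). \tag{13}$$
The second inequality follows from Taylor's formula when $|u_r|,|u_q|\le1/2$. Otherwise its right side is negative for large $C$. Since $Y_i^r\le Y_i+Y_i^2$, (7) gives $\mathbb E_{\mathbf n}h\le CB/S_r$.

*First moments.* The cubic Taylor polynomial of $(1+x)^b$ has error $O(x^4)$ on $[-1,\infty)$. With the moments above and $n_j^{b-2}\le1$, this yields
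$$\mathbb E_{\mathbf n}u_b=b(b-r)\frac{S_{b-1}}{S_b}-\frac{b(b-1)}{2n}+O(B/S_r). \tag{14}$$

*Higher moments.* Let $\bar u_b=b\sum_jn_j^{b-1}\xi_j/S_b$. The linear Taylor polynomial has error $O(x^2)$, so (12) and Hölder's inequality give
$$\|u_b-\bar u_b\|_3\le CS_{b-1}/S_b\le C(k/S_b)^{1/b}\le C(k/S_r)^{1/2},$$
$$\|\bar u_b\|_3^2\le CS_{2b-1}/S_b^2\le CS_b^{-1/b}\le C\min(1/n_1,n^{-1/2}).$$
The cubic terms in (13) thus have mean $O(n^{-1/4}/n_1+k/S_r)$. Replacing $u_b$ by $\bar u_b$ in the quadratic terms costs at most $\varepsilon/(2n_1)+C_\varepsilon k/S_r$. By (11),
$$\mathbb E_{\mathbf n}\bar u_b\bar u_r=\frac{2br\,S_{b+\gamma}}{S_bS_r}-\frac{br}n+O(B/S_r). \tag{15}$$

Substitute (14) and (15) into (13). The terms proportional to $1/n$ cancel, because
$$-\tfrac12q(q-1)+\tfrac12\beta r(r-1)+\beta qr-\tfrac12\beta(\beta+1)r^2=0.$$
By (10), the other main terms sum to $\mathcal LW/W$. ∎

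**Proof of Propositions 2(a), 3(a) and 4.** Write $\hat{\mathbb E}X=\mathbb E[XZ^\alpha]/\mathbb EZ^\alpha$. We first show that
$$\hat{\mathbb E}B=o(n^\gamma)\quad\Longrightarrow\quad\mathbb E(1-n_1/n)\to0\ \text{ and }\ \mathbb EZ^\alpha\to1. \tag{16}$$
Let $\eta=\mathbb E[(1-n_1/n)Z^\alpha]$. Since $Z^{-\alpha}\ge(n_1/n)^2$, we have $\mathbb EZ^\alpha\le1+2\eta$.

Next, $W/n_1\le\Psi$ always, and $W/n_1\le2/n$ when $n_1>n/2$. Hence $W/n_1\le2(1-n_1/n)\Psi+2/n$. Also $S_r\ge S_2^\alpha=n^r/Z^\alpha$. Averaging Lemma 6 at stationarity and applying Lemma 5, we obtain for small $\varepsilon$
$$(c-2\varepsilon)\eta\le2\varepsilon+C_\varepsilon n^{-\gamma}(\hat{\mathbb E}B)(1+2\eta).$$
Let $n\to\infty$ and then $\varepsilon\to0$. This gives $\eta\to0$ and proves (16).

It remains to bound $\hat{\mathbb E}B$. Multiplying (9) by $Z^\alpha$ and averaging gives
$$\hat{\mathbb E}D_-\le C(1+\hat{\mathbb E}D_+). \tag{17}$$
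By (1) and Lemma 1(a), it follows that $\hat{\mathbb E}\tau\le C$ in Example 2 and $\hat{\mathbb E}\tau\le CL$ for the NGG process. For $\delta>0$, separate the event $\{A\le\delta n^\gamma\}$ and apply Lemma 1(d) on its complement:
$$n^{-\gamma}\,\hat{\mathbb E}[\mathbb E_{\mathbf n}A]\le\delta+\frac{C_\delta\,\hat{\mathbb E}\tau}{\min(n^\gamma,nM^{1-1/\gamma})}.$$
The last term tends to zero under the assumption of Proposition 2(a) or 3(a), respectively. As $B\le C(1+\mathbb E_{\mathbf n}A)$ and $\delta$ is arbitrary, (16) applies.

For Proposition 4, condition on the full state and consider only the observations in $\mathbb X_0$. They are updated by the same mechanism, with $n_0\asymp n$ in place of $n$ and with those new jumps whose locations fall in $\mathbb X_0$.

If $\gamma=0$, then $D=a_MP^*(\mathbb X_0)$, and the proof of Lemma 2 applies unchanged. If $\gamma>0$, the bound
$$\Pr(J_1>v\mid A)\le Ae^{-v},\qquad v\ge1, \tag{18}$$
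shows that $\|R\|_p\le C\log n$. Hence (7) holds within the cell for $B=k+\log^2n$, where $k$ now counts the clusters in the cell. Then (17) gives $\hat{\mathbb E}k\le C\log n$, and (16) applies. ∎

## Appendix D Evaluation of the number of clusters

**Proof of Proposition 2(b).** Put $\Lambda=M\log L$. We must show that $\gamma\mathbb Ek\sim\Lambda$. Uniformly in $\mathbf n$,
$$(1-o(1))\Lambda\le\mathbb E_{\mathbf n}R\le M(C+\log B)\le\Lambda+C+Mk/L. \tag{19}$$
The lower bound follows from Lemma 1(a), because $L\,N((1-\varepsilon)\log L)\to\infty$ for each $\varepsilon\in(0,1)$. The upper bounds follow from (18), Jensen's inequality and $B\le C(k+L)$.

Fix a small $\varepsilon>0$. If $k>\varepsilon n$, at least $\varepsilon n/2$ clusters have size at most $2/\varepsilon$. Each of them vanishes in one sweep with probability $\mathbb E_{\mathbf n}(1-G_j/\Sigma)^n\ge c_\varepsilon$. At stationarity the mean number of clusters that vanish equals the mean number created, which is at most $M$. Therefore
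$$\mathbb P(k>\varepsilon n)\le C_\varepsilon/n. \tag{20}$$

*Upper bound.* If $k>\varepsilon n$, the left side of (9) is negative. If $k\le\varepsilon n$, then $Z\le\varepsilon n$ and $|D|\le\varepsilon n$. Using $(1+y)^{-\alpha}\le1-\alpha y+Cy^2$ in (8), and then (19), the left side of (9) is at most
$$2\alpha D+C\varepsilon|D|+C\le2\alpha\{(1+C\varepsilon)\Lambda-(1-C\varepsilon)\gamma k\}.$$
Multiply by $Z^\alpha\ge1$ and average. By (20), and since $\mathbb EZ^\alpha\to1$ by (16), we get $\limsup\gamma\mathbb Ek/\Lambda\le1+C\varepsilon$. Now let $\varepsilon\to0$.

*Lower bound.* By (19) and (20), $\mathbb ED^2/n\le\varepsilon\,\mathbb Ek+C_\varepsilon$ for every small $\varepsilon$, so $\mathbb ED^2/n=o(\log n)$. The expansion in Lemma 2, with $\mathbf b=(2)$, then gives $\mathbb E[D\phi_{(2)}]=o(\log n)$. Proposition 2(a) gives $\mathbb E\phi_{(2)}\to1$. Consequently
$$\gamma\mathbb Ek\ge\mathbb E[\gamma k\,\phi_{(2)}]=\mathbb E[\phi_{(2)}\mathbb E_{\mathbf n}R]-o(\log n)\ge(1-o(1))\Lambda.\qquad∎$$
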